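# Lower bounds for operator preconditioning with disjoint control and observation regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove lower bounds for preconditioners in the optimal control of the Poisson equation on the unit square. They apply to every preconditioner composed of $T$ multiplications, rank-one corrections and elliptic solves with arbitrary nonnegative potentials, with amplification factors at most $B$. Let $\Lambda$ be the inverse control cost, or the penalty parameter of a state constraint, and let $T\log B=\Lambda^{o(1)}$. We construct two fixed disjoint open sets, one carrying the control and one the observation or the active state constraint, for which every such preconditioner has condition number at least $\Lambda^{1/2-o(1)}$. If control and observation on weighted lines are admitted, the bound becomes $\Lambda^{1-o(1)}$, which matches the simplest known preconditioner.

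**AMS MSC 2020:** 65F08, 49M05, 65J10

**Keywords:** preconditioner, lower bound, optimal control, state constraints

## 1 Introduction

This paper is about the limits of preconditioning by scalar PDE solves. Newton methods for elliptic optimal control lead to systems

$$\begin{pmatrix} M^*M & A\\ A & -CC^*\end{pmatrix}\begin{pmatrix}\delta y\\ \delta p\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},\tag{1}$$

where $A$ is a symmetric elliptic operator, $M$ describes the observation and $C$ the control. They contain a large parameter $\Lambda$, which is an inverse control cost or a penalty parameter.

Schiela and Ulbrich [12] analyze two preconditioners for the Schur complement of (1). The first, $Q_0$, uses two solves with $A$ and has condition number $O(\Lambda)$. The second adds a potential to $A$. For distributed problems with either control or state bounds it achieves $O(\Lambda^{1/2})$, and $O(\Lambda^{1/4})$ if the active set is regular. For disjoint control and observation regions it reduces to $Q_0$ [12, Sec. 5.2]. The authors conclude that state constrained problems seem to fall into two classes, according to whether the control acts on the active set, and they ask for new ideas for the second class.

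One might try a better potential, a sum or product of more solves, a small coarse space, or auxiliary problems of the first class. We show that none of these gives robustness on the second class as a whole. We allow any linear combination and composition of $T$ such operations, with amplification factors at most $B$ (Section 3). The operations may be chosen with full knowledge of the problem. For $A=-\Delta$ on the unit square we prove the following.

- For fixed $T$, polynomially bounded $B$ and large $\Lambda$, there are problems with $O(\log^2\Lambda)$ parallel lines or strips on which no such preconditioner improves on $Q_0$ by more than a power of $\log\Lambda$. Up to such factors, the best condition number is $\Lambda$, $\Lambda^{2/3}$ or $\Lambda^{1/2}$, depending on the dimensions of the two regions (Theorem 6.1).
- For $T\log B=\Lambda^{o(1)}$, one fixed pair of disjoint open sets forces condition number $\Lambda^{1/2-o(1)}$. One fixed pair of control and observation measures forces $\Lambda^{1-o(1)}$ (Theorem 6.2).
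- For the same open sets and $\log B=\Lambda^{o(1)}$, conjugate gradients need $\Lambda^{1/24-o(1)}$ operations to halve the error for a worst-case right hand side (Theorem 6.3).

Section 7 gives a version for finite differences. All these are worst-case results for specially constructed regions.

Robust preconditioners are known for unconstrained distributed control [13], and for limited observation with distributed control [9, 2]. Active sets are treated in [12, 10, 11]. Elvetun and Nielsen [5] obtain robust iteration bounds for local control with boundary observation, a geometry different from ours. The recent bounds of Haaf and Herzog [7] are uniform in the two regions but depend on the control cost. The sharpness argument in [12, Sec. 6] concerns one particular preconditioner, and matrix-vector lower bounds such as [4] assume that the operator is accessible only through queries. We know of no earlier lower bound for a class of preconditioners like ours.

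Our proof uses two known ideas. The first is that elliptic solution operators have low numerical rank between distant regions [1]. We derive the version we need from exponential weights [3] and the removal of a coarse space, as in [8]. The second is that high rank obstructs fast methods, which is familiar from the Helmholtz equation [6].

## 2 Problems with indirect control

Let $\Omega=]0,1[^2$, $V=H_0^1(\Omega)$ with $\|z\|_V=\|\nabla z\|$, and $A=-\Delta:V\to V^*$. Norms and scalar products without subscript refer to $L_2=L_2(\Omega)$. The letter $c$ denotes positive absolute constants that may change from line to line.

A Borel measure $\nu\ge0$ on $\Omega$ is *admissible* if $\int z^2\,d\nu$ is bounded by a multiple of $\|z\|_V^2$ on $C_c^\infty(\Omega)$. Elements of $V$ then have traces in $L_2(\nu)$. If $\nu=\rho\otimes dx_2$ has finite mass $|\nu|$, integration in $x_1$ gives

$$\int z^2\,d\nu\le|\nu|\,\|z\|_V^2.\tag{2}$$

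Let $\nu_U,\nu_H$ be finite measures of this product form, and let $\Lambda\ge2$. In (1), let $M$ be the trace map into $L_2(\nu_H)$, and let $C^*$ be $\Lambda^{1/2}$ times the trace map into $L_2(\nu_U)$.

**Example 2.1** (Disjoint control and observation)**.** The problem

$$\min\ \frac12\int(y-y_d)^2\,d\nu_H+\frac\alpha2\int u^2\,d\nu_U\quad\text{s.t.}\quad Ay=u\,\nu_U$$

leads to (1) with $\Lambda=\alpha^{-1}$. Typically $\nu_U$ and $\nu_H$ are area or arc length on sets $\Omega_U$ and $\Omega_H$.

**Example 2.2** (State constraints)**.** Take $\alpha=1$, observe on all of $\Omega$, and penalize a state bound with parameter $\gamma$. The upper left block of the Newton matrix is $1+\gamma\chi_{\Omega_H}$, where $\Omega_H$ is the current active set. Dividing the first row by $\gamma$ and rescaling $\delta p$, we obtain (1) with

$$\Lambda=\gamma,\qquad \nu_H=(\chi_{\Omega_H}+\Lambda^{-1})\,dx.$$

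Here $\Omega_U$ is the control region, or the inactive set of additional control bounds. We treat both sets as given and do not claim that a particular path-following method produces them.

The Schur complement $K$ of [12, Sec. 3.1] is defined on

$$D_K=\{p\in V:\ Ap=v_p\,\nu_H\text{ for some }v_p\in L_2(\nu_H)\}$$

by

$$\|p\|_K^2=\int v_p^2\,d\nu_H+\Lambda\int p^2\,d\nu_U .$$

For $r\in L_2$ put $\|r\|_*=\sup_{0\neq p\in D_K}\langle r,p\rangle/\|p\|_K$. The solution $p_*$ of $Kp_*=r$ is the component $\delta p$ in (1) for $(f,g)=(0,-r)$, and $\|p_*\|_K=\|r\|_*$.

A *preconditioner* is a scalar product on $D_K$ with

$$m_Q\|p\|_Q^2\le\|p\|_K^2\le M_Q\|p\|_Q^2 .$$

With the best constants, its condition number is $\kappa_Q=M_Q/m_Q$. By duality,

$$m_Q\|r\|_*^2\le\langle r,Q^{-1}r\rangle\le M_Q\|r\|_*^2.\tag{3}$$

The preconditioner $Q_0$ is given by $\|p\|_{Q_0}^2=\int v_p^2\,d\nu_H$. From $\|p\|_V^2=\int v_p\,p\,d\nu_H$ and (2) we get $\|p\|_V^2\le|\nu_H|\,\|p\|_{Q_0}^2$, and hence

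$$\kappa_{Q_0}\le1+\Lambda|\nu_U||\nu_H|.\tag{4}$$

## 3 Preconditioners composed of elliptic solves

Since $Q=K$ has condition number one, a lower bound must restrict the way $Q^{-1}$ is applied. Let $B\ge2$.

**Definition 3.1.** The following linear maps between the spaces $V$, $L_2$ and $V^*$ are *elementary with bound $B$*.

1. The identities, the embeddings $V\to L_2\to V^*$, and multiplication on $L_2$ by a function bounded by $B$.
2. Maps $G:V\to V^*$ of the form
$$(Gz)(v)=\int a\nabla z\cdot\nabla v\,dx+\int zv\,d\psi,$$
where the matrix field $a$ has norm at most $B$, and the signed measure $\psi$ satisfies $\int z^2\,d|\psi|\le B\|z\|_V^2$.
3. Solves $(A+\Phi)^{-1}:V^*\to V$, where $\Phi\ge0$ is an admissible measure of any size. The Dirichlet problem may also be posed on an open subset of $\Omega$, with the solution extended by zero.
4. Solves $(A^2+\Phi)^{-1}:V^*\to V$, with $\Phi$ as before. These map $f$ to the $z\in H^2(\Omega)\cap V$ with
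$$\langle\Delta z,\Delta v\rangle+\int zv\,d\Phi=f(v)\qquad\forall v\in H^2(\Omega)\cap V.$$
5. Maps of rank one and norm at most $B$.

**Definition 3.2.** A *program* of length $T\geq1$ and bound $B$ computes from $z_0=r\in L_2$ the intermediate results

$$z_t=G_t\Big(\sum_{s<t}b_{ts}z_s\Big),\qquad t=1,\dots,T.$$

Here $G_t$ is elementary with bound $B$, $|b_{ts}|\le B$, and the sum runs over results in the domain space of $G_t$. The $G_t$ and $b_{ts}$ may depend on everything except $r$.

A preconditioner is *of type $(T,B)$* if some such program has $z_T=Q^{-1}r\in V$ for all $r\in L_2$, and if $m_Q\ge1/B$.

The last condition fixes the scaling of $Q$. Without it, large coefficients could be scaled away.

**Example 3.3.** Both preconditioners of [12], with the pointwise coupling used there, have inverses $(A+\Phi)^{-1}M^*M(A+\Phi)^{-1}$ and satisfy $m_Q\ge1/2$. They are of type $(4,\max\{2,|\nu_H|\})$.

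Item 4 is the exact inverse of $K$ whenever $\nu_H=dx$, for any control measure. By symmetry it also inverts the Schur complement for the state whenever $\nu_U=dx$. So a program may call exact solvers for distributed problems with arbitrary control bounds alone, or arbitrary state bounds alone.

For $\mu\ge1$ let $E$ be multiplication by $e^{\mu x_1}$. It acts on $V^*$ by $(Ef)(v)=f(Ev)$. For $z$ in $X\in\{V,L_2,V^*\}$ write $|z|_\mu=\|Ez\|_X$.

**Lemma 3.4.** *For every elementary map $G$ there is a subspace of codimension at most $4\mu^2$ on which*

$$|Gf|_\mu\le5\mu^2B\,|f|_\mu .$$

*Proof.* The maps in item 1 commute with $E$ and have norm at most $B$. For item 5 we take the kernel. For item 2 put $w=Ez$. Then

$$(EGz)(v)=\int a(\nabla w-\mu we_1)\cdot(\nabla v+\mu ve_1)\,dx+\int wv\,d\psi ,$$

which is at most $B((1+\mu)^2+1)\|w\|_V\|v\|_V$.

For items 3 and 4 put $w=EGf$. We require $w$ to be orthogonal to all Dirichlet eigenfunctions of $\Omega$ with eigenvalue $\pi^2(j^2+k^2)<16\mu^2$. These are at most $4\mu^2$ linear conditions on $f$. They imply $\|\nabla w\|^2\ge16\mu^2\|w\|^2$, and in item 4 also $\|\Delta w\|^2\ge16\mu^2\|\nabla w\|^2$.

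We test the equation for $Gf=E^{-1}w$ with $Ew$ and drop the term $\int w^2\,d\Phi\ge0$. In item 3 this gives

$$(Ef)(w)\ge\|\nabla w\|^2-\mu^2\|w\|^2\ge\tfrac{15}{16}\|w\|_V^2 .$$

In item 4 we use $\Delta(E^{\pm1}w)=E^{\pm1}(\Delta w+\mu^2w\pm2\mu\,\partial_1w)$ and obtain

$$\begin{aligned}(Ef)(w)&\ge\|\Delta w+\mu^2w\|^2-4\mu^2\|\partial_1w\|^2\\&\ge\|\Delta w\|^2-6\mu^2\|\nabla w\|^2\ge10\mu^2\|w\|_V^2 .\end{aligned}$$

In both cases $\|w\|_V\le2\|Ef\|_{V^*}$. □

## 4 An obstruction to preconditioning

By Lemma 3.4, a short program can pass only a few independent signals across the domain. We now describe a situation in which a good preconditioner must pass many.

**Definition 4.1.** Let $0<d\le1$, $0<\beta\le1$ and $\eta>0$. A *channel* with $n$ modes, length $d$ and constants $\beta,\eta$ is a pair of linear maps $\mathbb R^n\ni\xi\mapsto r_\xi^\pm\in L_2$ with the following properties. For some $s$, all $r_\xi^-$ vanish on $\{x_1>s\}$ and all $r_\xi^+$ vanish on $\{x_1<s+d\}$. Moreover, for $|\xi|=1$,

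$$\|r_\xi^\pm\|\le1,\qquad\|r_\xi^-\|_*\ge\beta,\qquad\|r_\xi^--r_\xi^+\|_*\le\eta .$$

For $\eta\ll\beta$, two residuals with distant supports thus have almost the same solution.

**Lemma 4.2.** *Consider a channel and a program of length $T$ and bound $B$ with*

$$nd^2\ge80\,T^3\log^2(3nB/\beta).\tag{5}$$

*Then there is a unit vector $\xi$ such that the intermediate results for the input $r_\xi^-$ satisfy*

$$\sum_{t}|\langle r_\xi^+,z_t\rangle|\le\frac{\beta^2}{9B^2},\tag{6}$$

*where the sum runs over the steps with values in $V$.*

*Proof.* Let $L=\log(3nB/\beta)$ and $\mu=\sqrt{n/(5T)}$. By (5) we have $\mu d\ge4TL$, and so $1\le\mu\le n$.

The argument of each $G_t$ depends linearly on $\xi$. Requiring these arguments to lie in the subspaces of Lemma 3.4 imposes at most $4T\mu^2<n$ linear conditions. Let $\xi$ be a unit vector that satisfies them. Each step increases $\sum_{s\le t}|z_s|_\mu$ by a factor of at most $1+5\mu^2B^2\le(3nB)^2\le e^{2L}$. Therefore

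$$\sum_t|z_t|_\mu\le e^{2TL}\|Er_\xi^-\|.$$

The support conditions give $\|E^{-1}r_\xi^+\|\,\|Er_\xi^-\|\le e^{-\mu d}$. Since $\langle r_\xi^+,z_t\rangle=\langle E^{-1}r_\xi^+,Ez_t\rangle$, the sum in (6) is at most

$$e^{2TL-\mu d}\le e^{-2L}=\frac{\beta^2}{(3nB)^2}.\qquad\square$$

**Proposition 4.3.** *If there is a channel satisfying (5), then every preconditioner of type $(T,B)$ has*

$$\kappa_Q\ge\frac{\beta^2}{4\eta^2}.$$

*Proof.* Take $\xi$ from Lemma 4.2 and put $N=\langle r_\xi^-,Q^{-1}r_\xi^-\rangle$. By (3), $N\ge m_Q\beta^2\ge\beta^2/B$. Hence (6) gives $|\langle r_\xi^+,Q^{-1}r_\xi^-\rangle|\le N/2$. The Cauchy–Schwarz inequality for $Q^{-1}$ and (3) now yield

$$\frac N2\le\langle r_\xi^--r_\xi^+,Q^{-1}r_\xi^-\rangle\le\sqrt{M_Q}\,\eta\,\sqrt N .$$

Thus $m_Q\beta^2\le N\le4M_Q\eta^2$. □

## 5 Channels from alternating strips

Suppose that control lines and observation lines alternate at equal distances. A function of moderate $K$-norm has its sources on the observation lines and nearly vanishes on the control lines. A source on one observation line must then be balanced by the opposite source on the next, and so on across the domain. We now make this quantitative.

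A *bar* with center $t$, half-width $\delta\ge0$ and weight $w$ is the measure $\rho\otimes dx_2$, where $\rho$ has mass $w$ and is uniform on $[t-\delta,t+\delta]$. For $w=2\delta$ it is area on a strip. For $\delta=0$ and $w=1$ it is arc length on a line.

**Definition 5.1.** Let $n\ge2$ and $\ell=1/(2n)$. Let $s_0,s_1\in[0,1]\cap2\ell\mathbb Z$ with $d:=s_1-s_0-2\ell>0$. Let $\delta_U,\delta_H\in[0,\ell/4]$ and $w_U,w_H\in\,]0,1]$.

Let $g_U$ be the sum of the bars with parameters $\delta_U,w_U$ centered at the even multiples of $\ell$ in $]s_0,s_1[$. Define $g_H$ in the same way with $\delta_H,w_H$ and the odd multiples. The problem *contains this grating* if the following hold.

1. On $\{s_0<x_1<s_1\}$ we have $\nu_U=g_U$ and $g_H\le\nu_H\le g_H+\Lambda^{-1}dx$.
2. Either $[s_0,s_1]=[0,1]$, or the intervals $[s_0-\ell,s_0]$ and $[s_1,s_1+\ell]$ lie in $]0,1[$, and $\nu_U=0$, $\nu_H\ge dx$ on the strips over them. We call these strips the *caps*.

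The *strength* of the grating is $\lambda=\Lambda w_Uw_H$.

**Lemma 5.2.** *If the problem contains a grating with*

$$\lambda\max\{\delta_U,\delta_H\}^2\le9,\tag{7}$$

*then it has a channel with $n$ modes and length $d$ such that*

$$\beta^2\ge c\,w_Hn^{-4},\qquad\beta^2/\eta^2\ge c\,\lambda n^{-4}.$$

*Proof.* **Profiles.** For $q=1,\dots,n$ let $\omega=\pi q$, so that $\omega\ell\le\pi/2$. Define a continuous function on $\mathbb R$ by

$$S(x)=\frac{\sinh\omega x}{\omega}\quad(|x|\le\ell),\qquad S(x+2\ell)=-S(x).$$

It is odd about each even multiple of $\ell$, and $|S'|\le\cosh(\pi/2)<3$. The distribution $-S''+\omega^2S$ consists of point masses $\pm2\cosh\omega\ell$ at the odd multiples of $\ell$.

Let $S^\delta(x)$ be the mean of $S$ over $[x-\delta,x+\delta]$, with $S^0=S$, and put

$$\sigma_q(x)=S^{\delta_H}(x),\qquad\tau_q(x)=S^{\delta_U}(x-\ell).$$

Both functions are 3-Lipschitz and bounded by $3\ell$. They have the following properties.

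- The function $\sigma_q$ vanishes at the even multiples of $\ell$. The measure $-\sigma_q''+\omega^2\sigma_q$ is spread uniformly over the intervals of half-width $\delta_H$ around the odd multiples, with mass at most 6 in modulus on each.
- The same holds for $\tau_q$, with even and odd exchanged and $\delta_U$ in place of $\delta_H$.

On $|x|\le\ell-\delta$ we have $S^\delta=\vartheta S$, where $\vartheta\ge1$ is the mean of $\cosh\omega t$ over $|t|\le\delta$. By the addition theorem, the Wronskian $W_q=\tau_q'\sigma_q-\tau_q\sigma_q'$ is therefore constant on $]\ell/4,3\ell/4[$, with

$$W_q\ge\frac{\sinh\omega\ell}{\omega}\ge\ell.\tag{8}$$

As $W_q$ is $2\ell$-periodic, the same holds on $]s_0+\ell/4,s_0+3\ell/4[$.

From now on let $|\xi|=1$ and $\epsilon_q(x_2)=\sqrt2\sin(\pi qx_2)$. All estimates below use the orthonormality of the $\epsilon_q$.

**A function of small energy.** Put

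$$p_\xi=\chi(x_1)\sum_q\xi_q\sigma_q(x_1)\epsilon_q(x_2).$$

If $[s_0,s_1]=[0,1]$, take $\chi=1$. Otherwise take a smooth $\chi$ that equals one on $[s_0,s_1]$, vanishes outside $[s_0-\ell/2,s_1+\ell/2]$, and satisfies $|\chi^{(j)}|\le c\ell^{-j}$ for $j\le2$. In both cases $p_\xi\in V$.

We have $Ap_\xi=v\,g_H+v_0\,dx$ with $\int v^2\,dg_H\le36n/w_H$. The term $v_0$ comes from the derivatives of $\chi$. It is supported in the caps and satisfies $\|v_0\|^2\le cn$. Replacing a measure by a larger one can only decrease the squared integral of the density of $Ap_\xi$. Thus $p_\xi\in D_K$, and by (7)

$$\|p_\xi\|_K^2\le\frac{36n}{w_H}+cn+9\Lambda nw_U\delta_U^2\le\frac{cn}{w_H}.\tag{9}$$

**The residuals.** Let $\zeta$ be smooth with values in $[0,1]$, equal to one on $[s_0+3\ell/4,s_1-3\ell/4]$ and zero outside $[s_0+\ell/4,s_1-\ell/4]$, with $|\zeta^{(j)}|\le c\ell^{-j}$ for $j\le2$. Define $r_\xi^\pm$ by

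$$r_\xi^--r_\xi^+=\sum_q\xi_q\,(2\zeta'\tau_q'+\zeta''\tau_q)\,\epsilon_q,$$

where $r_\xi^-$ is supported in $\{x_1\le s_0+\ell\}$ and $r_\xi^+$ in $\{x_1\ge s_1-\ell\}$. Then $\|r_\xi^\pm\|^2\le cn$. Integration by parts and (8) give

$$\langle r_\xi^-,p_\xi\rangle=\sum_q\xi_q^2\int_{s_0}^{s_0+\ell}\zeta'\,W_q\,dx_1\ge\ell .$$

Together with (9), this shows

$$\|r_\xi^-\|_*^2\ge c\,w_Hn^{-3}.\tag{10}$$

**Their difference.** Let $\varphi=\zeta\sum_q\xi_q\tau_q\epsilon_q\in V$. By the product rule,

$$A\varphi=u\,\nu_U-(r_\xi^--r_\xi^+),\qquad\int u^2\,d\nu_U\le\frac{36n}{w_U}.$$

Also $\int\varphi^2\,d\nu_H\le9nw_H\delta_H^2+9\ell^2/\Lambda$. For every $p\in D_K$, the symmetry of $A$ gives

$$\langle r_\xi^--r_\xi^+,p\rangle=\int up\,d\nu_U-\int\varphi\,v_p\,d\nu_H .$$

By the Cauchy–Schwarz inequality and (7),

$$\|r_\xi^--r_\xi^+\|_*^2\le\frac{36n}{\Lambda w_U}+9nw_H\delta_H^2+\frac{9\ell^2}{\Lambda}\le\frac{cn}{\Lambda w_U}.\tag{11}$$

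Finally, divide $r_\xi^\pm$ by a sufficiently large multiple of $\sqrt n$. The assertion follows from (10) and (11). □

**Corollary 5.3.** *There is an absolute constant $c_0\ge1$ with the following property. Suppose that the problem contains a grating with (7), $n\le\Lambda$, $w_H\ge\Lambda^{-2}$ and*

$$nd^2\ge c_0T^3\log^2(B\Lambda).\tag{12}$$

*Then its channel satisfies (5), and every preconditioner of type $(T,B)$ has $\kappa_Q\ge c\lambda n^{-4}$.*

*Proof.* Lemma 5.2 gives $\beta\ge c\Lambda^{-3}$, so $\log(3nB/\beta)\le c\log(B\Lambda)$. Now apply Proposition 4.3. □

## 6 Applications to concrete problems

### 6.1 Problems on which $Q_0$ is nearly optimal

Center the components of $\Omega_U$ at $x_1=i/n$, $0<i<n$, and those of $\Omega_H$ at $x_1=(i-\frac12)/n$, $1\le i\le n$. Lines carry arc length and strips carry area. We consider three cases.

| Case | $\Omega_U$ | $\Omega_H$ | $\theta$ |
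|---|---|---|---|
| (a) | lines | lines | $1$ |
| (b) | lines | strips of half-width $\Lambda^{-1/3}$ | $2/3$ |
| (c) | strips of half-width $\Lambda^{-1/4}$ | strips of half-width $\Lambda^{-1/4}$ | $1/2$ |

**Theorem 6.1.** *Let $4c_0T^3\log^2(B\Lambda)\le n\le\Lambda^{1/4}/8$. Consider Example 2.1 in case (a), (b) or (c), or Example 2.2 in case (b) or (c). Then every preconditioner of type $(T,B)$ satisfies*

$$\kappa_Q\ge c\,n^{-4}\Lambda^\theta,\qquad\text{whereas}\qquad\kappa_{Q_0}\le6n^2\Lambda^\theta .$$

*Proof.* All half-widths are at most $1/(8n)=\ell/4$. So the problem contains a grating with $[s_0,s_1]=[0,1]$ and $d\ge1/2$. In the three cases its strength $\lambda$ is $\Lambda$, $2\Lambda^{2/3}$ and $4\Lambda^{1/2}$, and the left hand side of (7) is $0$, $2$ and $4$. Corollary 5.3 gives the lower bound. By (4),

$$\kappa_{Q_0}\le1+\Lambda\,nw_U\,(nw_H+\Lambda^{-1})\le1+n^2\lambda+n.\qquad\square$$

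For fixed $T$, polynomially bounded $B$ and large $\Lambda$, we may take $n=O(\log^2\Lambda)$. The possible gain over $Q_0$ is then $O(\log^{12}\Lambda)$.

### 6.2 Regions independent of the parameter

Definition 5.1 places no condition on the problem outside the grating and its caps. We can therefore put infinitely many gratings side by side.

**Theorem 6.2.**

*(a) There are mutually singular finite measures $\nu_U,\nu_H$ of product form such that, in Example 2.1, for all $\Lambda\ge2$, $T\ge1$, $B\ge2$ and every preconditioner of type $(T,B)$,*

$$\kappa_Q\ge\frac{c\,\Lambda}{(T\log(B\Lambda))^{48}},\qquad\text{whereas}\qquad\kappa_{Q_0}\le1+2\Lambda .$$

*(b) There are disjoint open sets $\Omega_U,\Omega_H\subset\Omega$, equipped with area, such that, in Examples 2.1 and 2.2, for all $\Lambda\ge2$, $T\ge1$, $B\ge2$ and every preconditioner of type $(T,B)$,*

$$\kappa_Q\ge\frac{c\,\Lambda^{1/2}}{(T\log(B\Lambda))^{32}}.$$

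*Proof.* An open interval $J\subset\,]0,1[$ with $|J|\ge10/n$ has room for a grating with parameter $n$ and its caps, with $d\ge|J|-5/n\ge|J|/2$. In both constructions $\nu_U$ is the sum of the measures $g_U$. The measure $\nu_H$ is the sum of the measures $g_H$ and of area on the caps, plus $\Lambda^{-1}dx$ in Example 2.2. Write $L=\log(B\Lambda)>1$, and let $c_1$ be a sufficiently large absolute constant.

(a) Choose disjoint intervals $J_j\subset\,]0,1[$ of length $1/(2j^2)$, $j\ge1$. Whenever $2^j\ge20j^2$, place in $J_j$ a grating with

$$n=2^j,\qquad\delta_U=\delta_H=0,\qquad w_U=w_H=n^{-2}.$$

Then $|\nu_U|\le1$ and $|\nu_H|\le2$, so (4) gives the bound for $Q_0$.

Let $n=2^j$ be the smallest power of two with $n\ge c_1T^3L^6$. If $n>\Lambda$, the claim follows from $\kappa_Q\ge1$. Otherwise $j\le2L$, so $d\ge1/(16L^2)$ and (12) holds. Corollary 5.3 with $\lambda=\Lambda n^{-4}$ gives $\kappa_Q\ge c\Lambda n^{-8}$.

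(b) Choose disjoint intervals $J_{k,j}\subset\,]0,1[$ of length $1/(2k^3)$ for $1\le j\le k$. Their total length is $\pi^2/12<1$. Whenever $20k^3\le2^j\le2^k/8$, place in $J_{k,j}$ a grating with

$$n=2^j,\qquad\delta_U=\delta_H=2^{-k},\qquad w_U=w_H=2^{1-k}.$$

All bars are now area on strips. Let $\Omega_U$ be the union of the open control strips, and $\Omega_H$ the union of the open observation strips and caps.

Given $\Lambda$, choose $k$ with $16^{k-1}<\Lambda\le16^k$. Then $k\le2L$, and every grating with this index $k$ satisfies

$$\Lambda^{1/2}\le\lambda,\qquad\lambda\,4^{-k}\le4,\qquad w_H\ge\Lambda^{-1/4},\qquad n\le\Lambda,\qquad d\ge\frac1{32L^3}.\tag{13}$$

Let $n$ be the smallest power of two with $n\ge c_1T^3L^8$. If $n>2^k/8$, then $\Lambda^{1/2}\le64n^2$ and the claim follows from $\kappa_Q\ge1$. Otherwise the grating with these $k$ and $n$ is present and satisfies (12). Corollary 5.3 gives $\kappa_Q\ge c\Lambda^{1/2}n^{-4}$. □

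### 6.3 The total number of solves

A large condition number does not by itself imply slow convergence. The next result bounds the work directly. Its first part does not depend on how (1) is reformulated, and needs no symmetry.

**Theorem 6.3.** *Consider Example 2.1 or 2.2 with the sets of Theorem 6.2(b), and let $\Lambda$ be sufficiently large. For every program of bound $B$ and length*

$$T\le c\,\Lambda^{1/24}/\log^3(B\Lambda)$$

*there is $r\ne0$ with $\|r\|\le1$ such that the following hold for $p_*=K^{-1}r$.*

1. *Every linear combination $p$ of the $V$-valued intermediate results, with coefficients at most $B^{2T}$ in modulus, satisfies $\|p-p_*\|\ge c/\Lambda$.*
2. *Suppose that these results include the Krylov vectors $(Q^{-1}K)^jQ^{-1}r$, $0\le j<i$, where $i\le T$ and $Q$ is a preconditioner with $m_Q\ge1/B$. Then the $i$-th cg iterate, started from zero, satisfies $\|p_i-p_*\|_K\ge\frac12\|p_*\|_K$.*

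*Proof.* Choose $k$ as in the last proof. Let $n$ be the largest power of two with $n\le c_2\Lambda^{1/8}$. For large $\Lambda$ the grating with these $k$ and $n$ is present. If $c_2\le1$ is small enough, Lemma 5.2 and (13) give

$$\eta\le\beta/3,\qquad\beta^2\ge c/\Lambda .$$

Prepend to the program $T$ steps, each of which multiplies the input by $B^2$. By (13) and the assumption on $T$, condition (12) holds for the new length $2T$. Take $\xi$ from Lemma 4.2 for the new program, and put $r=r_\xi^-$ and $r^+=r_\xi^+$. By (6), every $p$ as in item 1 satisfies

$$|\langle r^+,p\rangle|\le\beta^2/36.\tag{14}$$

On the other hand,

$$\langle r^+,p_*\rangle\ge\|r\|_*^2-\eta\|r\|_*\ge\tfrac23\beta^2 .$$

Since $\|r^+\|\le1$, we obtain $\|p-p_*\|\ge\beta^2/2$. This proves item 1.

The cg iterate is $p_i=P(Q^{-1}K)Q^{-1}r$ with $1-tP(t)=\prod_j(1-t/t_j)$. There are at most $i$ factors, and the Ritz values $t_j$ are at least $m_Q\ge1/B$. The coefficients of $P$ are thus bounded by $(1+B)^i\le B^{2T}$, and (14) applies to $p_i$. By Galerkin orthogonality,

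$$\|p_i\|_K^2=\langle r,p_i\rangle\le\eta\|p_i\|_K+\beta^2/36 .$$

Hence $\|p_i\|_K\le\eta+\beta/6\le\beta/2\le\|p_*\|_K/2$, which proves item 2. □

## 7 Finite differences

Let $A_h$ be the five-point Dirichlet Laplacian with mesh size $h$. In Section 2, replace $A$ by $A_h$, and $dx$ by $h^2$ times counting measure on the interior nodes. Programs now act on grid functions with the discrete $L_2$-norm. The elementary maps are:

- diagonal and rank-one matrices of norm at most $B$;
- the matrix $h^2A_h$;
- the inverses of $A_h+\Phi$ and $A_h^2+\Phi$, for any diagonal $\Phi\ge0$.

**Theorem 7.1.** *Let $n$ and $1/h$ be powers of two with*

$$4c_0T^3\log^2(B\Lambda)\le n\le\tfrac18\min\{\Lambda^{1/4},h^{-1}\},$$

*where the absolute constant $c_0$ is sufficiently large. Put $\bar\lambda=\max\{\Lambda^{1/2},\Lambda h^2\}$. Let $\Omega_U$ and $\Omega_H$ consist of the nodes in the closed strips of case (c) in Section 6.1. Then, in the discrete versions of Examples 2.1 and 2.2, every preconditioner of type $(T,B)$ satisfies*

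$$\kappa_Q\ge c\,n^{-4}\bar\lambda,\qquad\text{whereas}\qquad\kappa_{Q_0}\le11n^2\bar\lambda .$$

*Proof.* The strips have half-width $\delta=h\lfloor\Lambda^{-1/4}/h\rfloor$ and weight $w=2\delta+h$. So $\lambda=\Lambda w^2$ lies in $[\bar\lambda,9\bar\lambda]$, and $\lambda\delta^2\le9$. Inequality (2) holds on the grid by summation in $x_1$, which gives the bound for $Q_0$. For the lower bound it suffices to carry over Lemmas 3.4 and 5.2.

*Lemma 3.4.* Only $\mu\le n\le1/h$ is used. Let $D$ be the shift by $h$ in $x_1$, with zero boundary values. Then $EA_hE^{-1}=R+N$, where

$$R=A_h-\frac{\cosh\mu h-1}{h^2}(D+D^*),\qquad N=\frac{\sinh\mu h}{h^2}(D-D^*).$$

The matrix $R$ is symmetric with $\|R-A_h\|\le2\mu^2$. The matrix $N$ is skew with $\|Nz\|^2\le9\mu^2\langle A_hz,z\rangle$.

The eigenvalue of $A_h$ with indices $j,k$ is at least $4(j^2+k^2)$, so at most $4\mu^2$ eigenvalues lie below $16\mu^2$. For $z$ orthogonal to their eigenvectors,

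$$\langle(R+N)z,z\rangle\ge14\mu^2\|z\|^2,$$

$$\langle(R+N)^2z,z\rangle=\|Rz\|^2-\|Nz\|^2\ge\Big(\frac{49}{64}-\frac9{16}\Big)\|A_hz\|^2\ge\|z\|^2 .$$

Since $\Phi\ge0$ commutes with $E$, this proves the lemma for both solves. Further, $\|h^2EA_hE^{-1}\|\le10\le5\mu^2B$. The remaining maps are treated as before.

*Lemma 5.2.* Note that $\ell/4$ is a multiple of $h$. Define $\omega\le\pi q$ by $\sinh(\omega h/2)=\sin(\pi qh/2)$, so that $\sinh(\omega x_1)\epsilon_q(x_2)$ is discretely harmonic. Define $S$ as before, and let $S^\delta$ be the mean over the grid translates by at most $\delta$.

The point masses become $\pm2\cosh(\omega\ell)\sinh(\omega h)/(\omega h)$, which are still bounded by 6. The symmetries, the Lipschitz bound and the orthonormality of the $\epsilon_q$ are unchanged. The commutator $2\zeta'\tau_q'+\zeta''\tau_q$ is replaced by

$$h^{-2}\sum_\pm\big(\zeta(x\pm h)-\zeta(x)\big)\tau_q(x\pm h).$$

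It is supported in the two transition intervals of $\zeta$ and is bounded by $c/\ell$. The pairing of its left part with $\sigma_q$ is $\sum_x(\zeta(x+h)-\zeta(x))W_q(x)$, summed over the edges $[x,x+h]$ in $[\ell/4,3\ell/4]$. There

$$W_q(x)=\frac{\tau_q(x+h)\sigma_q(x)-\tau_q(x)\sigma_q(x+h)}h\ge\frac{\sinh(\omega h)\sinh(\omega\ell)}{\omega^2h}\ge\ell .$$

This replaces (8), and (9)–(11) follow as before. □

## 8 Conclusion and Outlook

The two classes of problems distinguished in [12] behave differently under preconditioning by elliptic solves. For suitable disjoint open sets, no preconditioner of type $(T,B)$ with $T\log B=\Lambda^{o(1)}$ achieves an exponent below $1/2$, even with exact solvers for distributed problems with control bounds alone or state bounds alone. If control and observation on weighted lines are admitted, the exponent $1$ of $Q_0$ is optimal among these preconditioners.

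The results are asymptotic, and we have not optimized the powers of $T$ and of the logarithms. They restrict a type of method and do not bound the cost of all algorithms: our examples decouple under a sine transform in $x_2$. A method that is robust for arbitrary regions has to use many solves, very large coefficients, or an operation outside Definition 3.1, such as a large coarse space or a factorization of the coupled system.

Two questions remain. For open control and observation regions, the best worst-case exponent in our class lies between $1/2$ and $1$, and we do not know its value. Our construction also needs many interleaved components, so it gives no lower bound for boundary control on a smooth domain.
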